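# Pairwise Stable Sorting for Plackett-Luce: An Optimal Worst-Case Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sorting $M$ items with comparisons drawn from the pairwise marginals of an unknown Plackett-Luce model. The output of QuickSort has exactly these marginals, but a run may need quadratically many comparisons. Szörényi, Busa-Fekete, Paul and Hüllermeier asked whether some algorithm preserves the marginals with $O(M\log M)$ comparisons in the worst case. We construct one that makes at most $M\log_2M+O(M\log^{3/4}M)$ comparisons on every run. It returns a complete ranking, and all its pairwise marginals are exact for every skill vector. The leading term is optimal even for noiseless sorting. The main tool is a method for cancelling, exactly and at bounded cost, the bias that arises when a sampler abandons its unlucky runs.

## 1 Introduction

A sorting algorithm turns about $M\log M$ comparisons into a verdict on each of $\binom M2$ pairs. When comparisons are stochastic, these verdicts are generally biased. Ailon [1] found an exception: under the Plackett-Luce (PL) model, QuickSort ranks $i$ above $j$ with exactly the probability $p_{i,j}$ that $i$ wins a direct duel. This property is called *pairwise stability*.

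Szörényi et al. [16] based their approach to online rank elicitation on it. To avoid the quadratic worst case, they stop QuickSort when a budget runs out and settle for a partial order. They close by asking whether any sorting algorithm is both stable and of worst-case complexity $O(M\log M)$.

The obvious repairs do not work. Completing the partial order with another algorithm introduces bias, and restarting gives up the worst-case bound. Moreover, $p_{i,j}$ can be arbitrarily close to zero, so a bias that is small in absolute terms may be much larger than the probability to be reproduced.

We answer the question affirmatively, with the optimal leading constant (Theorem 7). First, we show how to adjust one marginal of a random ranking while leaving all others fixed. This cancels any bias of the form $p_{i,j}p_{j,i}f_{i,j}$, provided that $f_{i,j}$ has an unbiased estimator of small *range* (Section 5). Next, we give a stable multiway split that gains almost one bit per comparison, except on an event whose probability has such an estimator (Section 6). Section 7 combines the two.

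## 2 Related Work

The closest results are the stability of QuickSort [1] and of its budgeted version [16]. QuickSort makes $O(M\log M)$ comparisons in expectation on any tournament [2], and its accuracy under PL comparisons is studied in [12]. We know of no earlier stable algorithm that returns a complete ranking with $o(M^2)$ comparisons in the worst case. Approximate ranking and approximate learning of the model are possible with $O(M\log M)$ comparisons at fixed accuracy [5, 6], but these guarantees do not give exact marginals.

Exact simulation from coins of unknown bias is the subject of Bernoulli factories [11]. Fotakis et al. [7] draw a single item exactly from pairwise comparisons, with a bound on the expected cost. Niazadeh et al. [14] show that a polytope admits a factory only if it is an affine slice of the cube. For $M\ge3$, the polytope of pairwise marginals of arbitrary ranking distributions is not such a slice, so some model assumption is necessary.

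We use several known ideas. Switching from QuickSort to a safe algorithm is the principle of Introsort [13]. One of our fallbacks is a median-of-medians split [4]. Short chains of wins are the certificates used in sorting with imprecise comparisons [3]. Querying a posterior median goes back to Horstein [10], and Lemma 8 is a form of Gurvits's capacity bound (see [8]). The word "absorber" is borrowed from extremal combinatorics [15].

## 3 Notation

The items are $[M]=\{1,\dots,M\}$. The logarithm $\log$ and the entropy $H$ are to base 2.

A *procedure* is a randomized algorithm that adaptively requests duels. In a duel, $i$ beats $j$ with an unknown probability $p_{i,j}=1-p_{j,i}$. As in [16], all duels are independent and a pair may be queried repeatedly. The *cost* of a procedure is its maximum number of duels, over all duel outcomes and all internal random choices.

A *bucket order* is an ordered partition of a set of items. We write $i\succ j$ if $i$ lies in an earlier bucket than $j$, and $i\sim j$ if they share a bucket. A *ranking* has singleton buckets. If procedures $X$ and $Y$ return bucket orders of the same set, then $X\circ Y$ runs both independently and uses $Y$ to break the ties of $X$.

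## 4 The Plackett-Luce Model and Pairwise Stability

The PL model with skill vector $\mathbf v\in(0,\infty)^M$ has marginals $p_{i,j}=v_i/(v_i+v_j)$. A duel of an item with itself is a fair coin. For any items $i=x_0,x_1,\dots,x_\ell=j$, telescoping gives

$$p_{j,i}\prod_{t=1}^{\ell}p_{x_{t-1},x_t}=p_{i,j}\prod_{t=1}^{\ell}p_{x_t,x_{t-1}}.\tag{1}$$

The *bias* of a procedure $X$ that returns a bucket order is

$$\beta_{i,j}(X)=\mathbb P(i\succ j)+p_{i,j}\mathbb P(i\sim j)-p_{i,j}=p_{j,i}\mathbb P(i\succ j)-p_{i,j}\mathbb P(j\succ i).$$

We call $X$ *stable* if its bias vanishes for all $i\ne j$ and all $\mathbf v$. For rankings, this means $\mathbb P(i\succ j)=p_{i,j}$. If an independent run of $Y$ breaks the ties of $X$ on an event $E$ determined by the run of $X$, the resulting bias is

$$\beta_{i,j}(X)+\mathbb P_X(E,\ i\sim j)\,\beta_{i,j}(Y).\tag{2}$$

A *pivot split* lets every item of a bucket duel a pivot $k$ and puts the winners above the losers. The pivot need not belong to the bucket. Since $\mathbb P(i\succ j)=p_{i,k}p_{k,j}$, the split is stable by (1). By conditioning on the past, so is any finite sequence of pivot splits that use fresh duels. This is the mechanism behind the following result.

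**Theorem 1** (Theorem 4.1 in [1]). *QuickSort is stable.*

MergeSort is unstable already for $M=3$, as conjectured in [16]. It compares 1 with 2, then 3 with the winner and, if 3 loses, with the loser. Hence $\mathbb P(3\succ1)-p_{3,1}=p_{2,1}p_{3,2}p_{1,3}>0$. On three items, InsertionSort is this procedure or its mirror image.

The next proposition, proved in Appendix A, sets the limits of what can be achieved.

**Proposition 2.** *(i) A stable procedure of finite cost that returns a ranking sorts every noiseless input correctly with probability one. Its cost is at least $\log M!=M\log M-O(M)$.*

*(ii) No procedure of finite cost reproduces, for all $\mathbf v$, the PL distribution of the relative order of three items.*

## 5 Exact Removal of a Small Bias

A function $f(\mathbf v)$ is *$(\eta,N)$-estimable* if a procedure of cost at most $N$ outputs a number $\hat f\in[-\eta,\eta]$ with $\mathbb E\hat f=f(\mathbf v)$ for every $\mathbf v$. We use two closure rules.

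- The product of an $(\eta,N)$-estimable and an $(\eta',N')$-estimable function is $(\eta\eta',N+N')$-estimable: multiply independent estimates.
- A sum of $K$ functions, each $(\eta,N)$-estimable, is $(K\eta,N)$-estimable: estimate a uniformly chosen term and multiply by $K$.

### 5.1 The Absorber

Algorithm 1 offers two items the same two slots. When they land in the same slot, their order can be chosen freely, and the choice affects no other pair.

---
**Algorithm 1** ABSORB$(A,i,j,y)$, where $|y|\le1/2$

1. Let every $k\in A\setminus\{i,j\}$ duel both $i$ and $j$. Let $B_{11},B_{10},B_{01},B_{00}$ contain the items that beat both, only $i$, only $j$, and neither.
2. Let $i$ and $j$ duel twice. Put $i$ in slot $U$ if it wins the first duel, and in slot $D$ otherwise. Put $j$ in $U$ if it wins the second duel, and in $D$ otherwise.
3. If they share a slot, put $i$ above $j$ with probability $1/2-y$, and $j$ above $i$ otherwise.
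4. **Return** $B_{11}\succ U\succ B_{10}\succ B_{01}\succ D\succ B_{00}$.
---

The bias of ABSORB is $-2y\,p_{i,j}p_{j,i}$ on the pair $(i,j)$ and zero on every other pair. Applying it to one random pair, with a suitable random $y$, therefore corrects all pairs at once. The proof is in Appendix B.

**Proposition 3.** *Let $0<\alpha\le1$, and let $X$ return a bucket order of $m$ items. Suppose that $\beta_{i,j}(X)=p_{i,j}p_{j,i}f_{i,j}$ for all pairs, where $f_{i,j}$ is $(\alpha/m^2,N)$-estimable. Then there is a procedure $C$ of cost at most $2m+N+2$ such that running $C\circ X$ with probability $\alpha$, and $X$ otherwise, is stable.*

### 5.2 Fallback Procedures

A deterministic procedure is *$L$-witnessed* if, whenever it outputs $i\succ j$, its duels contain a chain of at most $L$ wins leading from $i$ to $j$. Reversing this chain by means of (1) produces the factor $p_{i,j}p_{j,i}$ required above. The proof is in Appendix C.

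**Proposition 4.** *(i) If $F$ is $L$-witnessed and has cost $N$, then $\beta_{i,j}(F)=p_{i,j}p_{j,i}g_{i,j}$, where $g_{i,j}$ is $(4(N+1)^L,N)$-estimable.*

*(ii) MergeSort on $m$ items has cost at most $m\lceil\log m\rceil$ and is $\lceil\log m\rceil$-witnessed.*

*(iii) For large $m$, there is a $4\lceil\log m\rceil$-witnessed procedure MEDIANSPLIT of cost $O(m\log\log m)$ whose buckets always have size at most $4m/5$.*

## 6 The Splitting Problem and its Analysis

The optimal constant requires almost balanced splits, but a balanced pivot need not exist. If half the items have skill 1 and the others share a huge skill, every pivot divides them roughly in the ratio $1:3$. We therefore plan many levels at a time.

A *plan* of depth $h$ over a set $S$ is a complete binary tree of depth $h$ whose internal nodes are labelled by items of $S$, with repetitions allowed. An item is *routed* from the root by dueling the label of its current node, moving left if it wins and right if it loses. The following lemma, proved in Appendix D, shows that imbalance cannot persist for many levels.

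**Lemma 5.** *For all $\mathbf v$, $S$ and $h$, there is a plan of depth $h$ over $S$ in which the leaf reached by a uniformly random item of $S$ has entropy at least $h-6h^{3/5}$.*

Our procedure selects a plan by rehearsing on a sample. For a set $A$ of $m$ items, put

$$h=\lceil(\log m)^{2/3}\rceil,\qquad s=\lceil m^{1/4}\rceil .$$

Consider a table of independent bits $\xi^r(x,k,t)$ with means $p_{x,k}$, indexed by $0\le r\le s$, $x,k\in A$ and $t\in[h]$. An entry is generated by a duel of $x$ with $k$ when it is first read. Layers $r\ge1$ serve for the rehearsal, and layer $0$ for the actual split.

A *route* is a sequence $\kappa=(k_t,\sigma_t)_{t\le h}\in(A\times\{0,1\})^h$. We identify a leaf of a plan with the route of labels and outcomes leading to it. Let $\chi^r_\kappa(x)$ be the indicator that $\xi^r(x,k_t,t)=\sigma_t$ for all $t$, and define

$$a(\kappa)=\frac1{s^2}\sum_{x\in S}\sum_{r=1}^s\chi^r_\kappa(x),\qquad b(\kappa)=\frac1s\sum_{x\in S}\chi^0_\kappa(x),\qquad c(\kappa)=\frac1m\sum_{x\in A}\chi^0_\kappa(x).$$

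Their restrictions $a_\tau,b_\tau,c_\tau$ to the leaves of a plan $\tau$ are probability vectors.

---
**Algorithm 2** SPLIT$(A)$

1. Draw a uniformly random $s$-subset $S\subseteq A$.
2. Read all $\xi^r(x,k,t)$ with $r\ge1$ and $x,k\in S$.
3. Choose a plan $\tau$ of depth $h$ over $S$ that maximizes $H(a_\tau)$, breaking ties by a fixed rule.
4. Route every item of $A$ through $\tau$, using layer $0$.
5. Report *failure* if $H(c_\tau)<h-6h^{3/5}-2$.
6. In either case, **return** the nonempty leaves as buckets, from left to right.
---

Given $\tau$, line 4 is a sequence of fresh pivot splits, so SPLIT is stable. For large $m$, its cost is at most $hs^3+hm\le(h+1)m$. A bucket larger than $4m/5$ implies $H(c_\tau)\le1+h/5$, and hence failure.

For Proposition 3, it is not enough that failure is unlikely, since its indicator still has range one. We need to produce failing runs on purpose and attach small, known weights to them. Appendix E does so by resampling from conditional distributions that do not depend on $\mathbf v$.

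**Proposition 6.** *For large $m$ and all $i\ne j$, the probability that SPLIT fails and returns $i\sim j$ is $(\exp(-m^{1/5}),\,(2h+1)m)$-estimable.*

## 7 The Sorting Problem and its Analysis

Fix an absolute constant $m_0$ beyond which all statements made for "large $m$" hold. For a bucket $A$ of size $m>m_0$, let the fallback $F$ be MEDIANSPLIT if $m>M/\log M$, and MergeSort otherwise. Denote its cost by $N_F$. We use two fallbacks because estimating the bias of MergeSort on the largest buckets would cost a second $M\log M$ duels.

Let $X_A$ run SPLIT$(A)$ and, on failure, break its ties by an independent run of $F$ on $A$. The buckets of $X_A$ always have size at most $4m/5$. By (2) and Propositions 4 and 6, we have $\beta_{i,j}(X_A)=p_{i,j}p_{j,i}f_{i,j}$, where $f_{i,j}$ is $(\eta,\,(2h+1)m+N_F)$-estimable and, for large $m$,

$$\eta=\exp\big(-m^{1/5}+O(\log^2m)\big)\le\frac1{2m^3}.$$

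Thus Proposition 3 applies with $\alpha=1/d$ for every positive integer $d\le2m$. It provides a corrector $C_{A,d}$ of cost $O(hm+N_F)$.

If buckets chose independently whether to run their correctors, all of them might do so on the same run. Algorithm 3 prevents this by using one shared random number per stage.

---
**Algorithm 3** STABLESORT

1. Start with the single bucket $[M]$, and put $\lambda=5/4$.
2. **For** $t=\lceil\log_\lambda M\rceil,\dots,1$:
   - List the buckets of size greater than $\max(\lambda^{t-1},m_0)$ as $A_1,A_2,\dots$.
   - Put $d=\lceil\lambda^t\rceil$ and draw $\rho\in[d]$ uniformly.
   - Replace each $A_n$ by the output of $C_{A_n,d}\circ X_{A_n}$ if $n\equiv\rho\pmod d$, and by the output of $X_{A_n}$ otherwise.
3. Sort each remaining bucket by QuickSort and **return** the ranking.
---

### 7.1 Sample Complexity Analysis of STABLESORT

A successful split pays for its duels with the entropy it gains. Below size $M/\log M$, each item takes part in at most one failed split. Correctors are rare enough to contribute only a lower-order term. The full proof is in Appendix F.

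**Theorem 7.** *For every $M\ge2$ and every $\mathbf v\in(0,\infty)^M$, STABLESORT returns a ranking with*

$$\mathbb P(i\succ j)=\frac{v_i}{v_i+v_j}\qquad\text{for all }i\ne j .$$

*On every run, it makes at most $M\log_2M+O(M\log^{3/4}M)$ comparisons, where the implied constant is absolute.*

Together with Proposition 2, this shows that the worst-case comparison complexity of stable sorting is $(1+o(1))M\log_2M$. For rank elicitation, it means that $T$ independent runs give each pair a win count with distribution exactly $\mathrm{Bin}(T,p_{i,j})$, as $T$ full round robins would. The budget is fixed in advance at $(1+o(1))TM\log_2M$.

## 8 Conclusion and Future Work

To first order, preserving all PL marginals exactly costs no more comparisons than noiseless sorting, even in the worst case. The result concerns comparison complexity only. The constant $m_0$ is very large, and we have not made the computation between duels efficient. That computation is finite and does not involve $\mathbf v$.

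STABLESORT uses internal randomness, and it requests duels whose results could be inferred by transitivity. We do not know whether either feature is necessary for a subquadratic worst case. It is also open whether the second-order term can be reduced to $O(M)$.

## A Proof of Proposition 2

A procedure of finite cost has finitely many possible lists of duels and outcomes. Each of its output probabilities is therefore a polynomial in the $p_{i,j}$.

(i) Given a ranking, assign skill $\gamma^{-k}$ to its $k$-th item and let $\gamma\to\infty$. By stability and continuity, the procedure returns this ranking with probability one when all duels agree with it. Some value of the internal randomness thus works for all $M!$ rankings. The corresponding binary decision tree has at least $M!$ leaves.

(ii) Each output probability is a rational function of $\mathbf v$ whose denominator is a product of factors $v_i+v_j$. Under PL, item 1 precedes both 2 and 3 with probability $v_1/(v_1+v_2+v_3)$. The irreducible polynomial $v_1+v_2+v_3$ divides no such product. ∎

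## B Proof of Proposition 3

We first compute the bias of ABSORB$(A,i,j,y)$.

Two items outside $\{i,j\}$ are ordered by a pivot split at $i$ followed by one at $j$, so their bias is zero.

An item $k\notin\{i,j\}$ is never tied with $i$. It ends below $i$ if and only if $k\in B_{00}$, or $i\in U$ and $k\in B_{10}\cup B_{01}$. By (1), $p_{i,j}p_{k,i}p_{j,k}=p_{j,i}p_{i,k}p_{k,j}$. Hence

$$\mathbb P(i\succ k)=p_{i,k}p_{j,k}+p_{i,j}\big(p_{k,i}p_{j,k}+p_{i,k}p_{k,j}\big)=p_{i,k}p_{j,k}+p_{i,k}p_{k,j}=p_{i,k}.$$

The same computation applies to $j$ and $k$. Finally,

$$\mathbb P(i\succ j)=p_{i,j}^2+2p_{i,j}p_{j,i}\big(\tfrac12-y\big)=p_{i,j}-2y\,p_{i,j}p_{j,i}.$$

The procedure $C$ picks a pair $i<j$ uniformly, generates a number $y$ as described next, and runs ABSORB$(A,i,j,y)$ with fresh duels. Put

$$u_{i,j}=1-\alpha+\alpha\,\mathbb P_C(i\sim j).$$

The procedure $C$ ties $i$ and $j$ exactly when its chosen pair $\{k,l\}$ is disjoint from $\{i,j\}$, and $i$ and $j$ have the same results against $k$ and $l$. This event does not involve $y$, so the definition is not circular. It also shows that a bit $I$ of mean $u_{i,j}$ can be generated with at most four duels.

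Let $\hat f$ be an independent estimate of $f_{i,j}$, and set

$$y=\frac1{2\alpha}\binom m2 I\hat f .$$

Then $|y|\le1/4$, and $C$ has cost at most $2(m-2)+2+4+N$. By (2), the bias of the mixture is

$$\alpha\beta_{i,j}(C)+u_{i,j}\beta_{i,j}(X)=-\frac{2\alpha\,p_{i,j}p_{j,i}}{\binom m2}\cdot\frac{\binom m2u_{i,j}f_{i,j}}{2\alpha}+u_{i,j}p_{i,j}p_{j,i}f_{i,j}=0.\qquad∎$$

## C Proof of Proposition 4

(i) A *transcript* $\omega$ is the list of (winner, loser) pairs in a run of $F$. Its probability $\Lambda(\omega)$ is the product of the corresponding marginals.

Let $\Omega$ be the set of transcripts with output $i\succ j$. For each $\omega\in\Omega$, fix a shortest chain of wins from $i$ to $j$. Let $J(\omega)\subseteq[N]$ be the positions of its duels, and let $\bar\omega$ be $\omega$ with these duels reversed. By (1), $p_{j,i}\Lambda(\omega)=p_{i,j}\Lambda(\bar\omega)$. Therefore

$$\mathbb P(i\succ j)=p_{i,j}\,e_{i,j},\qquad e_{i,j}=\sum_{\omega\in\Omega}\big(\Lambda(\omega)+\Lambda(\bar\omega)\big).$$

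Let $K\le(N+1)^L$ be the number of subsets of $[N]$ of size at most $L$. Choose such a subset $J$ uniformly and toss a fair coin. On heads, run $F$ normally. On tails, run $F$ but tell it the opposite of the true result at the positions in $J$. Output $2K$ if the transcript $\omega$ seen by $F$ lies in $\Omega$ and has $J(\omega)=J$. Otherwise output $0$.

Given $J=J(\omega)$, the procedure $F$ sees $\omega$ with probability $\Lambda(\omega)$ on heads and $\Lambda(\bar\omega)$ on tails. Thus $e_{i,j}$ is $(2K,N)$-estimable. The claim follows from $\beta_{i,j}(F)=p_{i,j}p_{j,i}(e_{i,j}-e_{j,i})$.

(ii) A merge makes at most one duel per item and preserves the order within each half, whatever the outcomes. Suppose it outputs $i$ before $j$ and they come from different halves. When $i$ was output, it had just beaten the head $j'$ of the other half, and $j'$ equals or precedes $j$ in that half. So each of the $\lceil\log m\rceil$ levels increases the required chain length by at most one.

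(iii) Let $g$ be the odd number in $\{\lceil\log m\rceil,\lceil\log m\rceil+1\}$. Form $n=\lfloor m/g\rfloor$ disjoint groups of size $g$ and apply MergeSort to each. Apply MergeSort to the $n$ group medians, and let $k$ be the item in position $\lceil n/2\rceil$.

For each median that precedes $k$, put it and its predecessors in its group into $A^+$. For each median that follows $k$, put it and its successors in its group into $A^-$. Every remaining item other than $k$ duels $k$, and joins $A^+$ if it wins and $A^-$ otherwise. Return $A^+\succ\{k\}\succ A^-$.

The cost is $O(m\log g+n\log n)=O(m\log\log m)$. For large $m$, each side has at least $(n/2-1)g/2\ge m/5$ items. By (ii), each item of $A^+$ has a chain to $k$ of length at most $2\lceil\log m\rceil$, and $k$ has such a chain to each item of $A^-$. ∎

## D Proof of Lemma 5

Put $\theta_x=\ln v_x$. For $\nu\in\mathbb R^S$, define the quadratic form

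$$\Phi(\nu)=\sum_{x,y}\nu(x)\nu(y)e^{-|\theta_x-\theta_y|}=2\int_{\mathbb R}\Big(\sum_{x:\,\theta_x\le z}\nu(x)e^{\theta_x-z}\Big)^2dz .\tag{3}$$

The second equality follows by expanding the square. On probability vectors, $0\le\Phi\le1$.

We build the plan from the root. At a node, let $\mu$ be the conditional law of the random item given that it reaches the node. Label the node by a median $k$, so that $\mu(\theta>\theta_k)\le1/2$ and $\mu(\theta<\theta_k)\le1/2$. Write

$$q=\sum_x\mu(x)p_{x,k}=\tfrac12+\delta,\qquad\nu(x)=\mu(x)(p_{x,k}-q).$$

The conditional laws at the children are $\mu+\nu/q$ and $\mu-\nu/(1-q)$, reached with probabilities $q$ and $1-q$. The expected increase of $\Phi$ is therefore $\Phi(\nu)/(q(1-q))\ge4\Phi(\nu)$.

We claim that $\Phi(\nu)\ge|\delta|^5/e^2$. Replacing $\theta$ by $-\theta$ negates $\delta$ and $\nu$, and preserves $\Phi$ and the median. So we may assume $\delta>0$. The items with $\theta_x>\theta_k$ contribute at most $1/2$ to $q$, whence

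$$\sum_{x:\,\theta_x\le\theta_k}\mu(x)e^{\theta_x-\theta_k}\ \ge\sum_{x:\,\theta_x\le\theta_k}\mu(x)p_{x,k}\ \ge\ \delta .$$

Let $z\in[\theta_k,\theta_k+2\delta]$. The logistic function has slope at most $1/4$. Hence every $x$ with $\theta_x\le z$ has $p_{x,k}\le1/2+\delta/2$, and so $-\nu(x)\ge\delta\mu(x)/2$. The inner sum in (3) thus has absolute value at least $(\delta/2)\,\delta\,e^{-2\delta}\ge\delta^2/(2e)$. Integrating over these $z$ proves the claim.

Each level therefore increases $\Phi$ in expectation by at least $|\delta|^5/2$. If $\delta_t$ denotes the value of $\delta$ at the $t$-th node visited, then $\sum_{t=1}^h\mathbb E|\delta_t|^5\le2$. By Jensen's inequality, $\sum_t\mathbb E\delta_t^2\le2^{2/5}h^{3/5}$.

The binary entropy of $q$ is at least $4q(1-q)=1-4\delta^2$. By the chain rule, the entropy of the leaf is at least $h-4\cdot2^{2/5}h^{3/5}\ge h-6h^{3/5}$. ∎

## E Proof of Proposition 6

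We need two lemmas. The first is a form of Gurvits's capacity bound, whose short proof we include.

**Lemma 8.** *Fix a list of at most $N$ duels between distinct items from a set of size $s$, and let $w$ be an attainable vector of win counts. Given $w$, the outcomes are uniform among those with these counts. Moreover, $\sup_{\mathbf v}\mathbb P_{\mathbf v}(w)\ge(N+1)^{-s}$.*

*Proof.* Let $Q(\mathbf v)=\prod(v_x+v_k)$, with one factor per duel. Every outcome with counts $w$ has probability $\mathbf v^w/Q(\mathbf v)$, which proves the first statement. If $Q_w>0$ is the coefficient of $\mathbf v^w$ in $Q$, then $\mathbb P_{\mathbf v}(w)=Q_w\mathbf v^w/Q(\mathbf v)$.

A real polynomial is *real stable* if it is zero or has no root with all coordinates in the open upper half-plane. Clearly $Q$ is real stable. This property is preserved by differentiation and by substituting a real number for a variable [8, Proposition 2.1]. Hence the coefficient $Q'(v_2,\dots,v_s)$ of $v_1^{w_1}$ is real stable. It is nonzero and has nonnegative coefficients.

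Fix positive $v_2,\dots,v_s$. Then $Q$ is a real-rooted polynomial in $v_1$ of degree at most $N$. By Newton's inequalities, its nonnegative coefficients are log-concave, without internal zeros. So there is a $v_1>0$ at which the term of degree $w_1$ is the largest. Consequently $\inf_{v_1>0}Q/v_1^{w_1}\le(N+1)Q'$.

Repeating this argument for $Q'$ and the remaining variables gives $\inf_{\mathbf v}Q/\mathbf v^w\le(N+1)^sQ_w$. ∎

For the second lemma, a *view* $Z$ consists of $S$ and at most $hm$ table entries, whose positions are determined by $S$. Call an event $G$ *$\eta$-rare* if there are a view $Z$ and a function $R$ of $Z$ such that:

- $G$ is determined by $Z$;
- the conditional law of $Z$ given $R$ does not depend on $\mathbf v$;
- $\mathbb P(G\mid R)\le\eta$ for every attainable value of $R$.

**Lemma 9.** *If $G$ is $\eta$-rare and $E\subseteq G$ is determined by the run of SPLIT, then $\mathbb P(E)$ is $(\eta,(2h+1)m)$-estimable.*

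*Proof.* Generate $Z$, and compute $R$ and $W=\mathbb P(G\mid R)$. If $W=0$, output $0$. Otherwise draw $Z'$ from the conditional law of $Z$ given $R$ and $G$. This requires neither duels nor knowledge of $\mathbf v$. Run SPLIT with the sample and entries specified by $Z'$, generating any other entries by fresh duels. Output $W\mathbf 1_E$.

Given a view, the entries outside it are independent and have their original laws. The expected output is therefore

$$\mathbb E\big[\mathbb P(G\mid R)\,\mathbb P(E\mid R,G)\big]=\mathbb P(E\cap G)=\mathbb P(E).$$

The cost is at most $hm+(h+1)m$. ∎

**Covering the failure event.** Put $\epsilon=4^{-h}$, and note that $s\epsilon^2=m^{1/4-o(1)}$.

For $\varphi(x)=-x\log x$, we have $|\varphi(x)-\varphi(y)|\le\varphi(|x-y|)$ whenever $|x-y|\le1/2$. So if two probability vectors of length $2^h$ differ by at most $2\epsilon$ in each coordinate, their entropies differ by at most $2^h\varphi(2\epsilon)\le4h2^{-h}\le1$.

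Define the following events, where $\kappa$ ranges over all $(2m)^h$ routes:

$$G^0=\Big\{\max_\tau H(a_\tau)<h-6h^{3/5}-1\Big\},\quad G^1_\kappa=\{|a(\kappa)-b(\kappa)|>\epsilon\},\quad G^2_\kappa=\{|b(\kappa)-c(\kappa)|>\epsilon\}.$$

By the entropy estimate, failure implies that $G^0$ occurs, or that $G^1_\kappa$ or $G^2_\kappa$ occurs for a leaf $\kappa$ of the chosen plan. We show that each of these events is rare.

**The event $G^0$.** Let $Z$ consist of $S$ and the entries read in line 2. Let $R=(S,w)$, where $w$ counts the wins in the entries with $x\ne k$. The entries with $x=k$ are independent fair coins. By Lemma 8, the law of $Z$ given $R$ does not depend on $\mathbf v$.

Fix $S$ and any $\mathbf v$, and take the plan from Lemma 5. For each of its leaves, $a(\kappa)$ is an average of $s^2$ independent bits, and its mean is the probability of that leaf. If all these averages are within $\epsilon$ of their means, $G^0$ does not occur. Hoeffding's inequality gives

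$$\mathbb P_{\mathbf v}(G^0\mid S)\le2^{h+1}e^{-2s^2\epsilon^2}.$$

For every $\mathbf v$, we have $\mathbb P(G^0\mid S,w)\,\mathbb P_{\mathbf v}(w\mid S)\le\mathbb P_{\mathbf v}(G^0\mid S)$. Take the supremum over $\mathbf v$ and apply Lemma 8 with $N=m$ to obtain

$$\mathbb P(G^0\mid R)\le(m+1)^s\,2^{h+1}e^{-2s^2\epsilon^2}.$$

**The event $G^1_\kappa$.** Let $Z$ consist of $S$ and the vectors $(\xi^r(x,k_t,t))_{t\le h}$ for $x\in S$ and $0\le r\le s$. Let $R$ record $S$ and, for each $x$, the multiset of its $s+1$ vectors. These vectors are i.i.d. for fixed $x$. Given $R$, they are therefore arranged uniformly at random, independently for different $x$.

The number $\bar b=(s\,a(\kappa)+b(\kappa))/(s+1)$ is determined by $R$. Given $R$, the variable $b(\kappa)$ is an average of $s$ independent bits and has mean $\bar b$. Since $|a(\kappa)-b(\kappa)|\le2|\bar b-b(\kappa)|$, we get

$$\mathbb P(G^1_\kappa\mid R)\le2e^{-s\epsilon^2/2}.$$

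**The event $G^2_\kappa$.** Let $R$ consist of the $hm$ entries $\xi^0(x,k_t,t)$ with $x\in A$ and $t\le h$, and let $Z=(S,R)$. Given $R$, the set $S$ is uniform. Hoeffding's inequality also holds for sampling without replacement [9], so

$$\mathbb P(G^2_\kappa\mid R)\le2e^{-2s\epsilon^2}.$$

**Conclusion.** All $K=1+2(2m)^h$ events are $\eta$-rare for a common $\eta=\exp(-m^{1/4-o(1)})$.

Intersect each $G^1_\kappa$ and $G^2_\kappa$ with the event that $\kappa$ is a leaf of the chosen plan. The resulting events, together with $G^0$, are determined by the run of SPLIT and cover the failure event. List them in a fixed order, and partition $\{\text{failure},\ i\sim j\}$ according to the first one that occurs.

Lemma 9 applies to each part, so the total probability is $(K\eta,(2h+1)m)$-estimable. Since $\log K=O(\log^{5/3}m)$, we have $K\eta\le\exp(-m^{1/5})$ for large $m$. ∎

## F Proof of Theorem 7

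**Bucket sizes.** As an unordered partition, the output of $C\circ X$ refines that of $X$. Each processed bucket of size $m$ is thus replaced by buckets of size at most $m/\lambda$. By induction, all buckets have size at most $\max(\lambda^t,m_0)$ at the start of stage $t$.

A bucket processed in that stage therefore has $\lambda^{t-1}<m\le\lambda^t$. Hence $d\le2m$, and its corrector is defined. After the last stage, all buckets have size at most $m_0$.

**Stability.** Fix $i\ne j$. Let $V$ equal $1$, $0$ or $p_{i,j}$ according as the current bucket order has $i\succ j$, $j\succ i$ or $i\sim j$. A stage can change $V$ only if $i$ and $j$ share a processed bucket.

Given the past, that bucket runs its corrector with probability exactly $1/d$. By Proposition 3, the conditional expectation of $V$ is unchanged. By Theorem 1, the same holds in line 3. Initially $V=p_{i,j}$, and at the end $V$ is the indicator of $i\succ j$. Thus $\mathbb P(i\succ j)=p_{i,j}$.

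**Cost.** Fix any run. Call a bucket *large* if its size exceeds $M/\log M$, and *small* otherwise. We divide the duels into four groups.

*1. The final QuickSort calls.* These make at most $m_0M$ duels.

*2. Large buckets.* These are processed in only $O(\log\log M)$ stages. A large bucket of size $m$ costs $O(hm+m\log\log m)=O(hm)$, including its fallback and corrector. The total is $O(M\log^{2/3}M\,\log\log M)$.

*3. Correctors on small buckets.* Stage $t$ processes at most $M/\lambda^{t-1}$ buckets, so it runs at most $M/\lambda^{2t-1}+1$ correctors. Each costs $O(m\log m)=O(t\lambda^t)$. Small buckets are processed only when $\lambda^{t-1}<M/\log M$. The total is

$$\sum_{t\ge1:\ \lambda^{t-1}<M/\log M}O\big(Mt\lambda^{-t}+t\lambda^t\big)=O(M).$$

*4. The procedures $X_A$ on small buckets.* Define

$$\psi(m)=\log m+24(\log m)^{3/4},\qquad\Psi=\sum_{\text{buckets }B}|B|\,\psi(|B|).$$

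The potential $\Psi$ starts at $M\psi(M)$, is nonnegative, and never increases under refinement. We show that replacing $A$ by the buckets of $X_A$ lowers $\Psi$ by at least the number of duels that $X_A$ makes. Any further refinement by a corrector lowers it more.

If SPLIT fails, the MergeSort fallback leaves only singletons. The decrease is then $m\psi(m)\ge(h+1)m+m\lceil\log m\rceil$, as required.

Suppose SPLIT succeeds, and put $\ell=\log m$. The function $y+24y^{3/4}$ is concave. For a new bucket of size $c(\kappa)m$, this gives

$$\psi(m)-\psi(c(\kappa)m)\ge\big(1+18\ell^{-1/4}\big)\log\frac1{c(\kappa)} .$$

So $\Psi$ decreases by at least $mH(c_\tau)(1+18\ell^{-1/4})$. For large $m$, success implies $H(c_\tau)\ge h-6h^{3/5}-2\ge h/2$. Also $\ell^{1/4}\le h^{3/8}$. The decrease is therefore at least

$$m\big(h-6h^{3/5}-2+9h^{5/8}\big)\ge(h+1)m,$$

which covers the cost of SPLIT. Hence the fourth group contains at most $M\psi(M)$ duels.

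Adding the four groups, the run makes at most

$$M\log M+24M\log^{3/4}M+O\big(M\log^{2/3}M\,\log\log M\big)+O(M)=M\log M+O\big(M\log^{3/4}M\big)$$

duels. ∎
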